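\documentclass[aps,prx,reprint,amsmath,amssymb,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\one}{\mathds{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Hmin}{\widehat{H}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Non-Multiplicativity of the Holevo Barycenter from Minimum-Entropy Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
All ensembles that attain the Holevo capacity of a finite-dimensional quantum channel have the same average output, called the Holevo barycenter. Chakraborty, Mancini, Rossetti and Winter proved that this state need not tensorize over two copies of a channel, and that its entropy can be either strictly subadditive or strictly superadditive. We give a simpler proof of both theorems. As in the original argument, we start from Hastings' counterexample to the additivity of the minimum output entropy. From there, we need no direct-sum capacity formula and no additivity theorem for the Holevo capacity. We use instead an elementary criterion: the barycenter is maximally mixed exactly when the maximally mixed state is a mixture of minimum-entropy outputs. This yields one channel whose barycenter is maximally mixed for one use but not for two, and another for which the reverse is true.
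\end{abstract}


\maketitle

\section{Introduction}
\label{sec:intro}
The Holevo capacity of a quantum channel is the best rate of reliable classical communication with unentangled codewords~\cite{SW1997,Holevo1998}. It is not additive under tensor products. This follows from Hastings' counterexample for the minimum output entropy~\cite{Hastings2009}, combined with a reduction due to Shor~\cite{Shor2004}.

The optimal ensembles of a channel $\NN$ share a single average output $\Omega(\NN)$~\cite{SW2001}, the \textit{Holevo barycenter}. If the capacity of a pair of channels is additive, then products of optimal ensembles are optimal, and the barycenter tensorizes~\cite{Shirokov2004}. However, it also tensorizes for the non-additive channels of Shor and Hastings, whose barycenters are all maximally mixed.

Chakraborty, Mancini, Rossetti and Winter~\cite{CMRW2026} showed that $\Omega(\NN\otimes\NN)$ can differ from $\Omega(\NN)\otimes\Omega(\NN)$, and that either state can have the larger entropy. They apply Shor's reduction to Hastings' example, place the result in a direct sum, and compute the block weights of both states. The computation uses the capacity formula of Fukuda and Wolf~\cite{FW2007}, together with the additivity theorem for entanglement-breaking channels~\cite{Shor2002} in the first result and that for depolarizing channels~\cite{King2003} in the second.

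In this work, we obtain both results without computing any weights. We ask only whether a barycenter is maximally mixed, which can be read off from the outputs of minimum entropy. Take a channel with strictly subadditive minimum output entropy, give it one extra output dimension, and add classical inputs that prepare rotated copies of a minimum-entropy output. For one use, these copies tie with the original channel, and they average to the maximally mixed state. For two uses, entangled inputs to the original channel break the tie, so that no minimum-entropy output reaches the extra dimension. This proves non-multiplicativity, without Shor's reduction, and also gives one of the two entropy inequalities. The other follows by arranging a tie for two uses instead of one.

The only substantial result that we quote is Hastings' theorem, on which Ref.~\cite{CMRW2026} also relies. An input of this kind is unavoidable, since a non-multiplicative barycenter implies a non-additive capacity. Our two tools are known, and we prove what we need about them. The criterion is a special case of the optimality conditions of Schumacher and Westmoreland~\cite{SW2001}; see also Shirokov~\cite[Corollary~1]{Shirokov2004}. Letting the sender choose among channels with a common output space is the device behind Shor's reduction. The closest construction known to us is that of Das~\cite{Das2026}, who adjoins classical inputs to a non-additive channel in this way, so that they are optimal for one use while the quantum inputs give a gain for two. There it serves to show that a one-use optimal ensemble may fail to reveal the gain from regularization.

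\section{The Holevo Barycenter and Minimum-Entropy Outputs}
\label{sec:barycenter}
All Hilbert spaces are finite-dimensional. We write $\LL(\KK)$ for the operators on $\KK$, $\pi_\KK\equiv\one/\dim\KK$ for the maximally mixed state, and $H$ for the von Neumann entropy. Recall that $H$ is strictly concave, with unique maximizer $\pi_\KK$.

An \textit{output} of a channel $\NN:\LL(\HH)\to\LL(\KK)$ is a state $\NN(\rho)$. The Holevo capacity is
\begin{equation}
\label{eq:chi}
    \chi(\NN)\equiv\max_{\{p_i,\sigma_i\}}
    \Bigl[H\Bigl(\sum_i p_i\sigma_i\Bigr)-\sum_i p_iH(\sigma_i)\Bigr],
\end{equation}
where the maximum is over finite ensembles of outputs $\sigma_i$ with probabilities $p_i>0$. Two optimal ensembles have the same average, since otherwise their mixture would do strictly better. This average is $\Omega(\NN)$.

Let $\Hmin(\NN)$ be the least entropy of an output of $\NN$, and call an output \textit{minimal} if it has this entropy.

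\begin{lem}
\label{lem:criterion}
For a channel $\NN$ with output space $\KK$, we have $\Omega(\NN)=\pi_\KK$ if and only if $\pi_\KK$ is a mixture of minimal outputs of $\NN$.
\end{lem}

\begin{proof}
Write $\pi=\pi_\KK$. An ensemble of minimal outputs with average $\pi$ optimizes both terms of Eq.~\eqref{eq:chi} at once, so it is optimal.

Conversely, let $\{p_i,\sigma_i\}$ be optimal with average $\pi$. Add a minimal output $\sigma$ with probability $\varepsilon$, and multiply each $p_i$ by $1-\varepsilon$. The first term of Eq.~\eqref{eq:chi} changes by $O(\varepsilon^2)$, because $H$ is smooth near the full-rank state $\pi$ and is maximal there. The subtracted term decreases by
\begin{equation*}
    \varepsilon\sum_i p_i\bigl[H(\sigma_i)-\Hmin(\NN)\bigr].
\end{equation*}
Unless every $\sigma_i$ is minimal, this contradicts optimality for small $\varepsilon>0$.
\end{proof}

\section{Joins of Quantum Channels}
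\label{sec:joins}
Let $\NN_i:\LL(\HH_i)\to\LL(\KK)$ be finitely many channels with the same output space, and let $P_i$ project $\bigoplus_j\HH_j$ onto $\HH_i$. Their \textit{join} $\NN=\bigvee_i\NN_i$ is the channel
\begin{equation*}
    \NN(\rho)\equiv\sum_i\NN_i(P_i\rho P_i).
\end{equation*}
We call the $\NN_i$ its \textit{branches}. In contrast to a direct sum, the output carries no label of the branch. The outputs of $\NN$ are exactly the mixtures of outputs of its branches, so strict concavity of $H$ gives the following rule.
\begin{itemize}
    \item[$(\ast)$] \textit{We have $\Hmin(\NN)=\min_i\Hmin(\NN_i)$, and the minimal outputs of $\NN$ are exactly those of the branches that attain this minimum.}
\end{itemize}
The rule also applies to $\NN\otimes\NN$, which is the join of the channels $\NN_i\otimes\NN_j$, with projections $P_i\otimes P_j$.

We identify a state $\tau$ with the channel that prepares it from a one-dimensional input. For any channel $\MM$, the outputs of $\MM\otimes\tau$ are the product states $\MM(\rho)\otimes\tau$. Hence
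\begin{equation}
\label{eq:state}
    \Hmin(\MM\otimes\tau)=\Hmin(\tau\otimes\MM)=\Hmin(\MM)+H(\tau).
\end{equation}

Hastings' theorem~\cite{Hastings2009} provides a channel $\Psi$ such that $\Hmin(\Psi\otimes\overline{\Psi})<2\Hmin(\Psi)$. Here $\overline{\Psi}$ is the complex conjugate channel, which has the same output space and the same minimum output entropy. By $(\ast)$, the channel $\Phi=\Psi\vee\overline{\Psi}$ satisfies
\begin{equation}
\label{eq:seed}
    g<2h,\quad\text{where } g\equiv\Hmin(\Phi\otimes\Phi),\ h\equiv\Hmin(\Phi).
\end{equation}
(This passage from a pair to a single channel follows Ref.~\cite{FW2007}.) From now on, $\Phi$ is any channel satisfying Eq.~\eqref{eq:seed}, $\KK$ is its output space, and $d=\dim\KK$.

\section{Non-Multiplicativity of the Barycenter}
\label{sec:nonmult}

\begin{thm}
\label{thm:nonmult}
For some quantum channel $\NN$, the state $\Omega(\NN)$ is maximally mixed and $\Omega(\NN\otimes\NN)$ is not. In particular,
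\begin{equation*}
    \Omega(\NN\otimes\NN)\neq\Omega(\NN)\otimes\Omega(\NN).
\end{equation*}
\end{thm}

\begin{proof}
Regard $\Phi$ as a channel with output space $\KK'=\KK\oplus\mathbb{C}$. Diagonalize one of its minimal outputs on $\KK'$, and let $\sigma_0,\ldots,\sigma_d$ be the states obtained by cyclically shifting the $d+1$ diagonal entries. They all have entropy $h$, and their uniform average is $\pi_{\KK'}$. Set
\begin{equation*}
    \NN=\Phi\vee\sigma_0\vee\cdots\vee\sigma_d.
\end{equation*}

Every branch of $\NN$ has minimum output entropy $h$. By $(\ast)$, the $\sigma_j$ are minimal outputs of $\NN$, and Lemma~\ref{lem:criterion} gives $\Omega(\NN)=\pi_{\KK'}$.

In $\NN\otimes\NN$, the branch $\Phi\otimes\Phi$ has minimum output entropy $g$, while every other branch has $2h>g$ by Eq.~\eqref{eq:state}. By $(\ast)$, all minimal outputs of $\NN\otimes\NN$ are outputs of $\Phi\otimes\Phi$, so they are supported on the proper subspace $\KK\otimes\KK$ of $\KK'\otimes\KK'$. No mixture of them is maximally mixed. By Lemma~\ref{lem:criterion}, neither is $\Omega(\NN\otimes\NN)$.
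\end{proof}

\section{Both Entropic Orderings Occur}
\label{sec:entropy}
The roles of one use and two uses can be exchanged, and this gives the second theorem of Ref.~\cite{CMRW2026}.

\begin{thm}
\label{thm:entropy}
For some quantum channels $\NN_-$ and $\NN_+$,
\begin{align*}
    H\bigl(\Omega(\NN_-\otimes\NN_-)\bigr)&<2H\bigl(\Omega(\NN_-)\bigr),\\
    H\bigl(\Omega(\NN_+\otimes\NN_+)\bigr)&>2H\bigl(\Omega(\NN_+)\bigr).
\end{align*}
Moreover, $\NN_+$ can be chosen so that $\Omega(\NN_+\otimes\NN_+)$ is maximally mixed and $\Omega(\NN_+)$ is not.
\end{thm}

\begin{proof}
The maximally mixed state is the unique state of maximal entropy. Hence the channel of Theorem~\ref{thm:nonmult} serves as $\NN_-$, and it suffices to prove the last assertion.

As in Shor's reduction~\cite{Shor2004}, let $\Phi_x\equiv U_x\Phi(\cdot)U_x^\dagger$, where $U_1,\ldots,U_{d^2}$ are the Weyl (generalized Pauli) unitaries on $\KK$. For all $X\in\LL(\KK)$, they satisfy
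\begin{equation}
\label{eq:twirl}
    \frac{1}{d^2}\sum_xU_xXU_x^\dagger=(\operatorname{Tr}X)\,\pi_\KK.
\end{equation}
Since $0\leq g/2<h\leq\log d$, continuity of $H$ gives a state $\tau\neq\pi_\KK$ on $\KK$ with $H(\tau)=g/2$. Set
\begin{equation*}
    \NN_+=\tau\vee\Phi_1\vee\cdots\vee\Phi_{d^2}.
\end{equation*}

Each $\Phi_x$ has minimum output entropy $h>H(\tau)$. By $(\ast)$, the only minimal output of $\NN_+$ is $\tau$, and Lemma~\ref{lem:criterion} gives $\Omega(\NN_+)\neq\pi_\KK$.

In $\NN_+\otimes\NN_+$, the branches $\Phi_x\otimes\Phi_y$ and $\tau\otimes\tau$ have minimum output entropy $g$, while the others have $h+g/2>g$ by Eq.~\eqref{eq:state}. Let $\omega$ be a minimal output of $\Phi\otimes\Phi$. By $(\ast)$, the states $(U_x\otimes U_y)\,\omega\,(U_x\otimes U_y)^\dagger$ are all minimal outputs of $\NN_+\otimes\NN_+$. Their uniform average is $\pi_\KK\otimes\pi_\KK$, by Eq.~\eqref{eq:twirl} applied to each factor. Lemma~\ref{lem:criterion} now gives $\Omega(\NN_+\otimes\NN_+)=\pi_\KK\otimes\pi_\KK$.
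\end{proof}

The maximally mixed state is strictly majorized by every other state. The same two channels therefore recover the majorization statement of Ref.~\cite{CMRW2026}:
\begin{align*}
    \Omega(\NN_-\otimes\NN_-)&\succ\Omega(\NN_-)\otimes\Omega(\NN_-),\\
    \Omega(\NN_+\otimes\NN_+)&\prec\Omega(\NN_+)\otimes\Omega(\NN_+),
\end{align*}
with both relations strict.

\section{Discussion}
\label{sec:discussion}
Both examples come from one comparison. A prepared state contributes the same entropy per use whether it is sent once or twice, whereas the least entropy per use of $\Phi$ drops from $h$ to $g/2$. Prepared states of entropy $h$ tie with $\Phi$ for one use and lose for two, which gives $\NN_-$. A prepared state of entropy $g/2$ wins for one use and ties for two, which gives $\NN_+$. The size of the gap $2h-g$ and the structure of $\Phi$ play no role.

The second example also shows that non-multiplicativity does not require correlations in the two-use barycenter. The state $\Omega(\NN_+\otimes\NN_+)$ is a product, but its factors differ from $\Omega(\NN_+)$.

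\end{document}
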